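# Convergence of Iterative Weighted Schatten-p Norm Minimization with Bounded Weights: an Alternating Minimization Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu, Liu, Niu, Li and Zhao introduced the IS-p algorithm for matrix completion. Their main theorem asserts that, for $1\le p\le 2$ and any positive non-increasing regularization schedule, the rank of the iterates converges and the successive differences of their singular values tend to zero. We give a short, self-contained proof of the second assertion whenever the weight matrices stay bounded, which includes every schedule with a positive limit. The proof identifies IS-p as alternating minimization of one function and uses no majorization or trace inequalities. Rank convergence follows if, in addition, the nonzero singular values stay away from zero. Neither hypothesis can be dropped, so the theorem is false as printed. For $p=2$, zero error tolerance and suitably chosen schedules, we give one instance whose rank oscillates forever and another whose singular values never stop jumping.**

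***Index Terms*—Matrix Completion; Schatten Norms; Alternating Minimization.**

## I. Introduction

Low-rank matrix completion is a common tool for estimating network latencies from partial measurements. Since rank minimization is hard, it is often replaced by a sequence of convex problems, each weighted according to the previous solution. The IS-p algorithm of Zhu *et al.* [1] does this with a weighted Schatten-$p$ norm, $1\le p\le2$, and a non-increasing sequence of positive regularization parameters.

Theorem 1 of [1] makes two assertions about the iterates: their rank converges, and the change in each singular value from one iteration to the next tends to zero. Its proof rests on a singular value inequality for matrix products, derived from majorization theory and a trace inequality. This is followed by a study of near-equality in the arithmetic-geometric mean inequality.

In this paper, we give a simpler proof and determine where the statement needs repair. Our contributions are as follows.

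*First*, we show that the IS-p weight is the unique minimizer of an explicit function, by computing one derivative. This fact and compactness prove the singular value assertion for all $p\in[1,2]$, provided the weights stay bounded. The proviso holds automatically if the regularization parameters have a positive limit, which is the case treated by the argument in [1]. Under the same proviso, we also show that the successive differences of the iterates themselves tend to zero.

*Second*, we prove the rank assertion when, in addition, the nonzero singular values are bounded away from zero.

*Third*, we show that the theorem cannot be proved as printed, because each of its two assertions is false without a further hypothesis. The rank can oscillate even with bounded weights, and the singular value assertion can fail when the regularization vanishes. Both counterexamples use $p=2$, zero error tolerance, and specially constructed schedules that the algorithm permits.

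Sec. II discusses related work. Sec. III contains the complete convergence proof, and Sec. IV the counterexamples. Sec. V concludes the paper.

## II. Relation to Prior Work

Reweighting for rank minimization goes back to the log-det heuristic of Fazel, Hindi and Boyd [2]. Mohan and Fazel [3] showed that the successive differences of the reweighted trace heuristic tend to zero. Daubechies *et al.* [4] analyzed reweighted least squares for vectors as alternating minimization over the unknown and the weight, and Fornasier, Rauhut and Ward [5] did so for matrices. We borrow this viewpoint.

The closest work concerns $p=2$, where IS-p is the IRLS-0 algorithm of Mohan and Fazel [6] with interval constraints. For $p=2$, our function (3) below is theirs, up to an additive constant and a change of variables. Krämer [7, Sec. 3] presents this case under affine constraints. He proves that successive differences vanish under a boundedness assumption equivalent to ours. There the function is linear in the squared weight, apart from the log-determinant, so the optimal weight is immediate. This linearity is lost when $p\ne2$. Our addition is Lemma 1, which treats all $p$ at once. The compactness step that follows it is the standard one for strictly monotone algorithms, as in Meyer [8].

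On the negative side, Krämer [7, Prop. 3.12] gives a divergent IRLS-0 run with vanishing regularization, under affine constraints that are not entrywise. Our examples are matrix completion instances with bounded iterates. Eventual constancy of the rank is known for a different reweighted method [9].

## III. IS-p as Alternating Minimization

### A. Problem Definition

Let $m\le n$. For a real matrix $Y$ with $m$ rows and at least $m$ columns, let $\sigma_1(Y)\ge\dots\ge\sigma_m(Y)$ be its singular values, and let $\|Y\|_p^p=\sum_i\sigma_i(Y)^p$. Given entries $X_{ij}$ for $(i,j)\in\Omega$ and a tolerance $\tau\ge0$, the feasible set is

$$\mathcal C=\{Y\in\mathbb R^{m\times n}: |Y_{ij}-X_{ij}|\le\tau \text{ for all }(i,j)\in\Omega\}.$$

We call a pair $(Y,\delta)$ *regular* if $\delta\ge0$ and $\sigma_m(Y)^p+\delta>0$. On regular pairs, define the continuous map

$$\Lambda(Y,\delta)=\big((YY^\top)^{p/2}+\delta I\big)^{-1/p}.$$

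Given a schedule $\delta_1\ge\delta_2\ge\dots>0$, IS-p starts from $L_0=I$ and computes, for $k\ge 1$,

$$X_k\in\arg\min_{Y\in\mathcal C}\|L_{k-1}Y\|_p^p,\qquad L_k=\Lambda(X_k,\delta_k).\tag{1}$$

This is Algorithm 2 of [1], where $X_k,L_k,\delta_k$ are written $\hat X^k,L^k,\delta^{k-1}$. Ties may be broken arbitrarily.

The largest eigenvalue of $L_k$ is $(\sigma_m(X_k)^p+\delta_k)^{-1/p}$. Hence the weights are bounded exactly when

$$c:=\inf_k\big(\sigma_m(X_k)^p+\delta_k\big)>0.\tag{2}$$

In particular, (2) holds for every input if $\inf_k\delta_k>0$.

### B. Convergence Analysis

**Theorem 1.** *Let $p\in[1,2]$, and suppose that a run of IS-p satisfies (2).*

*(i) For $i=1,\dots,m$, we have $\sigma_i(X_{k+1})-\sigma_i(X_k)\to0$.*

*(ii) If the nonzero singular values of the matrices $X_k$ have a common positive lower bound, then $\operatorname{rank}(X_k)$ is eventually constant.*

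For a positive definite $m\times m$ matrix $L$, put

$$J(L,Y,\delta)=\|LY\|_p^p+\delta\|L\|_p^p-p\log\det L.\tag{3}$$

The first step in (1) minimizes $J$ over $Y$. The following lemma says that the second step minimizes it over $L$.

**Lemma 1.** *If $(Y,\delta)$ is regular, then $\Lambda(Y,\delta)$ is the unique minimizer of $J(\cdot,Y,\delta)$ over positive definite matrices.*

*Proof.* Let $a=\sigma_m(Y)^p+\delta>0$. Since $LYY^\top L\succeq\sigma_m(Y)^2L^2$, we have $J\ge\sum_i(a\lambda_i^p-p\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $L$. This bound tends to infinity if any $\lambda_i$ tends to $0$ or $\infty$. Thus a minimizer $L$ exists.

For symmetric $E$ and any $Z$ with $m$ rows,

$$\frac{d}{dt}\Big|_{t=0}\operatorname{tr}\Big[\big(Z^\top(I+tE)Z\big)^{p/2}\Big]=\frac p2\operatorname{tr}\Big[E\,(ZZ^\top)^{p/2}\Big].\tag{4}$$

Indeed, if $Z=USV^\top$ is a compact singular value decomposition, the trace on the left equals $\operatorname{tr}[(S^2+tSU^\top EUS)^{p/2}]$. As $S$ is positive definite, this is differentiable at $0$, with derivative $\frac p2\operatorname{tr}[S^{p}U^\top EU]$.

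Now replace $L$ by $(L(I+tE)L)^{1/2}$ in (3), and apply (4) with $Z=LY$ and with $Z=L$. The derivative of $J$ at $t=0$ is

$$\frac p2\operatorname{tr}\Big[E\Big((LYY^\top L)^{p/2}+\delta L^p-I\Big)\Big].$$

It vanishes for every symmetric $E$, so $(LYY^\top L)^{p/2}=I-\delta L^p$. Therefore

$$YY^\top=L^{-1}(I-\delta L^p)^{2/p}L^{-1}=(L^{-p}-\delta I)^{2/p},$$

which says that $L=\Lambda(Y,\delta)$. □

*Proof of Theorem 1.* Substituting the definition of $L_k$ into (3) gives

$$J_k:=J(L_k,X_k,\delta_k)=m+\sum_{i=1}^m\log\big(\sigma_i(X_k)^p+\delta_k\big).\tag{5}$$

By Lemma 1, and then by the optimality of $X_{k+1}$ and $\delta_{k+1}\le\delta_k$,

$$J_{k+1}\le J(L_k,X_{k+1},\delta_{k+1})\le J_k.\tag{6}$$

Each logarithm in (5) is at least $\log c$, and $J_k\le J_1$. Hence $J_k$ converges and $(X_k)$ is bounded.

Let $\delta=\lim_k\delta_k$, and let $(Y,Y')$ be any limit point of the pairs $(X_k,X_{k+1})$. By (2), both $(Y,\delta)$ and $(Y',\delta)$ are regular. The outer terms of (6) have the same limit, so

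$$J\big(\Lambda(Y',\delta),Y',\delta\big)=J\big(\Lambda(Y,\delta),Y',\delta\big).$$

Uniqueness in Lemma 1 gives $\Lambda(Y,\delta)=\Lambda(Y',\delta)$, that is, $YY^\top=Y'Y'^\top$. Thus $Y$ and $Y'$ have the same singular values. Since the pairs are bounded and the limit point was arbitrary, (i) follows.

For (ii), once all the differences in (i) are smaller than the lower bound in absolute value, no singular value can pass between zero and a nonzero value. □

The same limit points give more than was asserted in [1].

**Corollary 2.** *For $p\in[1,2]$, condition (2) implies $X_{k+1}-X_k\to0$.*

*Proof.* With $Y,Y',\delta$ as above, put $L=\Lambda(Y,\delta)$, $M=(Y+Y')/2\in\mathcal C$ and $D=(Y'-Y)/2$. From $YY^\top=Y'Y'^\top$ we get $MM^\top=Y'Y'^\top-DD^\top$. If $D\ne0$, then each singular value of $LM$ is at most the corresponding one of $LY'$, and the sum of their squares is strictly smaller. Hence $\|LM\|_p<\|LY'\|_p$. This contradicts the limit of $\|L_kX_{k+1}\|_p\le\|L_kM\|_p$. So $Y=Y'$ at every limit point. □

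### C. Relationship to the Original Proof

Lemma 1 replaces the singular value inequality of [1], its corollary, and the appendix that proves it. The uniqueness of the minimizer also replaces both the use of the arithmetic-geometric mean inequality and the analysis of its near-equality case.

The two hypotheses of Theorem 1 correspond to two gaps in [1]. That proof bounds $\prod_i(\sigma_i(X_k)^p+\delta_k)$ from below by a power of the regularization parameter, which yields a positive limit only if the parameter does not vanish. Its last line then passes from singular values to the rank, although the rank is discontinuous. We now show that neither gap can be closed.

## IV. Counterexamples to the Unrestricted Statement

### A. The Update for $p=2$ and $\tau=0$

In this section $p=2$ and $\tau=0$. The minimizer in (1) is then unique, and $X_1$ has zeros in the unknown positions.

Each column $y$ of $X_{k+1}$ minimizes $y^\top B^{-1}y$ subject to its known entries, where $B=X_kX_k^\top+\delta_kI$. If the only unknown entry of this column lies in row $i$, optimality means that $y=B\mu$ for a vector $\mu$ with $\mu_i=0$. The new entry is therefore

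$$y_i=rR^\top(RR^\top+\delta_kI)^{-1}b,\tag{7}$$

where $r$ is row $i$ of $X_k$, $R$ consists of the other rows of $X_k$, and $b$ is the known part of the column.

The schedules below are defined recursively. Since the run is deterministic, each is a fixed sequence that could be supplied in advance.

### B. An Oscillating Rank

**Proposition 3.** *For $p=2$ and $\tau=0$, there are a $4\times4$ instance and a non-increasing schedule with $3<\delta_k\le4$ for which $\operatorname{rank}(X_k)$ takes each of the values $3$ and $4$ infinitely often.*

*Proof.* Let $x$ and $u$ be the unknown entries of

$$\begin{pmatrix}4&0&0&-4\\2&2&2&2\\1&-1&-1&1\\8&1&x&u\end{pmatrix}.$$

The first three rows form a matrix $R$ with $RR^\top=\operatorname{diag}(32,16,4)$. They span the orthogonal complement of $(0,1,-1,0)$. Hence the rank is $3$ if $x=1$, and $4$ otherwise.

By (7), a step with parameter $\delta$ is the affine map $T_\delta:(x,u)\mapsto(x',u')$ given by

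$$x'=\frac{4(9+x+u)}{16+\delta}-\frac{7-x+u}{4+\delta},\qquad u'=\frac{4(9+x+u)}{16+\delta}+\frac{7-x+u}{4+\delta}-\frac{16(8-u)}{32+\delta}.\tag{8}$$

Its linear part is a principal submatrix of $R^\top(RR^\top+\delta I)^{-1}R$, whose operator norm is $32/(32+\delta)<1$. Thus $T_\delta$ is a contraction, with a unique fixed point $z_\delta$.

Write $\xi(z)$ for the first coordinate of $z$, and let $\Delta=\delta^2+26\delta+96$. The calculation in the appendix gives

$$\xi(z_\delta)=1-\frac{\delta(\delta-3)}{\Delta},\qquad \xi(T_3z_\delta)=1+\frac{(\delta-3)(192-14\delta)}{133\,\Delta}.\tag{9}$$

For $3<\delta\le4$, the first number is less than $1$ and the second is greater than $1$.

We build the schedule in phases, starting with $\delta=4$. In each phase, keep $\delta$ fixed until the current point $z$ is so close to $z_\delta$ that

$$\xi(z)<1,\qquad \xi(T_\delta z)<1<\xi(T_3z).$$

The current iterate has rank $4$. By the intermediate value theorem, some $\delta'\in(3,\delta)$ satisfies $\xi(T_{\delta'}z)=1$. Take one step with $\delta'$, which produces rank $3$, and begin the next phase with $\delta'$. □

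This run satisfies (2). Thus the additional hypothesis in Theorem 1(ii) cannot be dropped.

### C. Singular Values That Keep Jumping

The idea is to make two rows nearly parallel. While their discrepancy is small compared with $\sqrt\delta$, it barely affects the third row. A drop in $\delta$ makes it matter again, however small it has become.

**Proposition 4.** *For $p=2$ and $\tau=0$, there are a $3\times3$ instance and a positive non-increasing schedule with $\delta_k\to0$ for which $(X_k)$ is bounded but, for some $i$, $\sigma_i(X_{k+1})-\sigma_i(X_k)\not\to0$.*

*Proof.* Let $\epsilon=1/100$. Leave the entries $(2,2)$ and $(3,3)$ unknown, and write the iterates as

$$X_k=\begin{pmatrix}1&1&1\\ \epsilon&\epsilon-t_k&\epsilon\\1&-1&u_k\end{pmatrix},\qquad t_1=\epsilon,\quad u_1=0.$$

Put $q=t^2/\delta$. As shown in the appendix, (7) gives

$$t'=\frac{t(5+2u+u^2+2\delta)+\epsilon\delta(2+u+u^2+\delta)}{6+2u^2+\delta(5+u^2+\delta)},\tag{10}$$

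$$u'=\frac{q(1+u)+u+\epsilon^2u+\epsilon t}{2q+3+2\epsilon^2+(\epsilon-t)^2+\delta}.\tag{11}$$

Take $\delta_1=\epsilon^2$. If $q_k\le1/100$, call $k$ a *reset* and set $\delta_{k+1}=t_{k+1}^2$. Otherwise, set $\delta_{k+1}=\delta_k$.

We first show by induction that

$$0<t_k\le\sqrt{\delta_k}\le\epsilon,\qquad 0\le u_k\le\tfrac12.\tag{12}$$

This holds for $k=1$. Assuming it, we have $q\le1$ and

$$5+2u+u^2=(6+2u^2)-(1-u)^2\le\tfrac{25}{26}(6+2u^2).$$

Therefore (10) and (11) yield

$$0<t'\le\tfrac{25}{26}t+\epsilon\delta<\sqrt\delta,\qquad \frac{q}{2q+3.0004}\le u'\le\frac{1.5q+0.5002}{2q+3}\le\frac12.\tag{13}$$

This proves (12) for $k+1$ under either choice of $\delta_{k+1}$. It also shows that the schedule is positive and non-increasing, and that the iterates are bounded.

There are infinitely many resets. Otherwise $\delta_k$ would eventually equal a constant $\delta$, and (13) would give $\limsup_k t_k\le26\epsilon\delta<\sqrt\delta/10$, which forces another reset.

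Let $k$ be a reset. Then $q_k\le1/100$ and $q_{k+1}=1$, so (13) gives $u_{k+1}<0.172$ and $u_{k+2}>0.199$. Consequently,

$$\|X_{k+2}\|_2^2-\|X_{k+1}\|_2^2\ge0.199^2-0.172^2-\epsilon^2>0.009.$$

Since $\|X_k\|_2^2=\sum_i\sigma_i(X_k)^2$ and the iterates are bounded, the successive differences of the singular values cannot all tend to zero. By Theorem 1, condition (2) fails for this run, and so $\delta_k\to0$. □

## V. Concluding Remarks

IS-p alternately minimizes the function (3), and its weight is the unique minimizer in the weight variable. For bounded weights and every $p\in[1,2]$, this gives a short proof that the successive differences of the singular values, and of the iterates, tend to zero. The rank then stabilizes if the nonzero singular values also stay away from zero. Without these hypotheses, the respective assertions of [1, Theorem 1] fail already for $p=2$ and $\tau=0$.

Our counterexamples use the freedom that the algorithm allows in choosing the schedule. They do not decide whether the rank always stabilizes for constant $\delta_k$. Nor do they decide what happens under the halving schedule used in the experiments of [1], where Theorem 1 applies only to runs satisfying (2).

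## Appendix: Calculations for the Counterexamples

*Derivation of (9).* At the point $(x,u)=(96+29\delta,\,-416-85\delta)/\Delta$, we have

$$9+x+u=\frac{(16+\delta)(34+9\delta)}{\Delta},\quad 7-x+u=\frac{(4+\delta)(40+7\delta)}{\Delta},\quad 8-u=\frac{(32+\delta)(37+8\delta)}{\Delta}.$$

Substitution into (8) shows that this point is $z_\delta$, which gives the first formula in (9). Substitution into (8) with parameter $3$ gives

$$\xi(T_3z_\delta)=\frac{119\delta^2+3692\delta+12192}{133\,\Delta}.$$

Subtracting $1$ leaves the numerator $-14\delta^2+234\delta-576=(\delta-3)(192-14\delta)$.

*Derivation of (10) and (11).* The inner products $g_{ij}$ of the rows of $X_k$ are

$$g_{11}=3,\quad g_{12}=3\epsilon-t,\quad g_{13}=u,\quad g_{22}=2\epsilon^2+(\epsilon-t)^2,\quad g_{23}=t+\epsilon u,\quad g_{33}=2+u^2.$$

For the entry $(2,2)$, the known part of the column is $b=(1,-1)^\top$. Inverting the $2\times2$ matrix in (7) gives

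$$\epsilon-t'=\frac{g_{12}(2+u+u^2+\delta)-g_{23}(3+u+\delta)}{6+2u^2+\delta(5+u^2+\delta)},$$

which rearranges to (10). For the entry $(3,3)$, we have $b=(1,\epsilon)^\top$, and

$$u'=\frac{g_{13}(t^2-\epsilon t+\delta)+g_{23}(t+\epsilon\delta)}{2t^2+\delta(3+g_{22}+\delta)}=\frac{t^2(1+u)+\delta(u+\epsilon^2u+\epsilon t)}{2t^2+\delta(3+g_{22}+\delta)}.$$

Dividing the numerator and the denominator by $\delta$ gives (11).
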